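# Soap film smoothing: exact conditions on the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interpolation theorem of Wood, Bravington and Hedley identifies the smoothest interpolant over a planar region with the solution of a Poisson equation coupled to a Laplace equation. It presupposes that a smoothest interpolant exists, and its proof requires square integrable second derivatives (finite bending energy). We determine the regions on which the theorem holds with this requirement. (i) On a bounded domain in two or three dimensions that is regular for the Dirichlet problem, it holds for all data and all smooth boundary values if and only if the torsion function has finite bending energy. (ii) On a planar domain bounded by finitely many disjoint Jordan curves, however rough, it holds for all data with zero boundary values if and only if $\int|\varphi''|^2/|\varphi'|^4$ converges near the unit circle for the Riemann map $\varphi$ of each curve. (iii) For Lipschitz curves, a capacity condition is necessary and sufficient for a weaker property: that the soap film is always a limit, in the penalty norm, of interpolants of finite bending energy. The main tool is a comparison principle for bending energies whose constant does not depend on the domain.

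**Keywords:** Capacity, conformal map, finite window smoothing, hinged plate, known boundary smoothing, spline.

# 1 Introduction

Our subject is the effect of boundary shape on the theorem underlying soap film smoothing. Let $\Omega$ be a region whose boundary $B$ consists of closed loops. Wood, Bravington and Hedley (2008, Theorem 1; hereafter WBH) consider a function $f$ with three properties.

1. It agrees with a smooth function $f^*$ on $B$, and takes given values $z_i$ at points $x_1,\dots,x_n$ of $\Omega$.
2. Its Laplacian $\Delta f$ tends to zero at $B$.
3. It minimizes $J(f)=\int_\Omega(\Delta f)^2$ among interpolants.

They conclude, up to the sign convention for $\rho$, that

$$-\Delta f=\rho,\qquad \Delta\rho=0\ \text{ in }\Omega\setminus\{x_1,\dots,x_n\},\qquad \rho\to0\ \text{ at }B. \tag{1}$$

The class of competing functions is not specified, and existence is assumed. The proof extends the penalty to a rectangle containing $\bar\Omega$ in its interior. By interior regularity, a function with finite penalty on that rectangle has finite *bending energy* $\int_\Omega|D^2f|^2$. This requirement is harmless on smooth regions, but the method is intended for coastlines.

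We therefore ask two questions. For which boundaries is there a function of finite bending energy with properties 1–3? When there is none, can the solution of (1) still be approached by interpolants of finite bending energy?

The literature gives partial answers. Statistical treatments of this penalty assume a regular boundary (Azzimonti et al., 2014; Arnone et al., 2022). Both questions have a positive answer if Poisson's equation with zero boundary values has an $H^2$ solution for every right hand side in $L^2$. That is so for convex domains (Kadlec, 1964), for Lipschitz domains with a uniform exterior ball (Adolfsson, 1992), and under multiplier or curvature conditions (Maz'ya and Shaposhnikova, 2009, chapter 14; Cianchi and Maz'ya, 2018). Maz'ya and Shaposhnikova also give necessary conditions, for boundaries with some prior smoothness. In the other direction, re-entrant corners separate the $H^2$ minimizer from the solution of the two second order equations (Birman and Skvortsov, 1962; Nazarov and Sweers, 2007). On certain $C^1$ domains, an $H^2$ function that vanishes on the boundary must also have zero gradient there (Filonov, 1997; Costabel, 2019).

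We know of no earlier necessary and sufficient condition for the first question on arbitrary loops, or for the second on arbitrary Lipschitz loops. After fixing notation in section 2, we prove such conditions in sections 3 and 4. Section 5 gives examples, including a domain on which the theorem holds although $H^2$ regularity for Poisson's equation fails.

# 2 Two classes of interpolant

Throughout, $\Omega\subset\mathbb R^k$ is bounded, open and connected, $k$ is 2 or 3, and every point of $B=\partial\Omega$ is regular for the Dirichlet problem. Regularity is automatic when $k=2$ and $B$ consists of finitely many disjoint Jordan curves (Ransford, 1995, section 4.2). In that case we say that $\Omega$ is *bounded by loops*. A disconnected region can be treated one component at a time.

We take $f^*\in C^\infty(\mathbb R^k)$, distinct points $x_i\in\Omega$ and real numbers $z_i$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and matrices carry the Frobenius norm. Put

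$$\mathcal D=\{u\in C(\bar\Omega):u=0\text{ on }B,\ \Delta u\in L^2(\Omega)\},\qquad \mathcal V=\{u\in\mathcal D:\|D^2u\|<\infty\}.$$

Then $\mathcal F=f^*+\mathcal D$ is the class of functions with the right boundary values and finite penalty, and $\mathcal H=f^*+\mathcal V$ is the subclass with finite bending energy. The penalty allows curvatures of opposite sign to cancel, while the bending energy does not. Members of $\mathcal D$ are locally in $H^2$, so the two classes differ only in their behaviour near $B$.

Let $G(x,y)$ be the Green function of $-\Delta$ on $\Omega$, and write $G\rho(x)=\langle G(x,\cdot),\rho\rangle$. Since $k\le3$, the functions $G(x,\cdot)^2$ are uniformly integrable. With boundary regularity, this makes $x\mapsto G(x,\cdot)$ a continuous map from $\bar\Omega$ to $L^2$ that vanishes on $B$. The maximum principle and the usual weak formulation then give

$$\mathcal D=G(L^2)=\{u\in H^1_0(\Omega):\Delta u\in L^2\},\qquad \sup|u|+\|\nabla u\|\le C\|\Delta u\|\quad(u\in\mathcal D). \tag{2}$$

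We give $\mathcal D$ the Hilbert norm $\|\Delta u\|$. We write $\rho_i=G(x_i,\cdot)$, and $w=G1$ for the *torsion function*.

Suppose that $\Omega$ is bounded by loops. For each loop, let $\varphi$ map the unit disc conformally onto the side of the loop that contains $\Omega$, with $\varphi(0)=\infty$ for an inner loop. Choose $r_0\in(1/2,1)$ so that the images of $\{r_0\le|\zeta|<1\}$ are disjoint subsets of $\Omega$. Let $A$ be the disjoint union of the annuli $r_0<|\zeta|<1$, one for each loop, and regard $\varphi$ as a single map on $A$. Define

$$h=1/\varphi',\qquad m=|h|,\qquad \delta=1-|\zeta|,\qquad \mu(E)=\int_E|h'|^2=\int_E\frac{|\varphi''|^2}{|\varphi'|^4},$$

where integrals are with respect to area. Note that $|\nabla m|=|h'|$. Koebe's theorems give

$$\delta|h'|\le4m,\qquad m\ge c\delta \tag{3}$$

for some $c>0$. Pommerenke (1992) is a source for the classical facts about conformal maps used below.

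# 3 Theory for arbitrary loops

**Theorem 1 (Soap film interpolation).** Let $\Omega$ be as in section 2.

(a) There is a unique minimizer $f$ of $J$ among interpolants in $\mathcal F$, and it is the only interpolant in $\mathcal F$ satisfying (1). A member of $\mathcal H$ with properties 1–3, the competitors being taken from $\mathcal H$, exists if and only if $f\in\mathcal H$. It is then $f$.

(b) We have $f\in\mathcal H$ for every smooth $f^*$ and all data if and only if $\|D^2w\|<\infty$.

(c) If $\Omega$ is bounded by loops and $f^*=0$, then the following are equivalent:

- $f\in\mathcal H$ for all data;
- $f\in\mathcal H$ for some data set consisting of a single non-zero value;
- $\displaystyle\int_A|\varphi''|^2/|\varphi'|^4<\infty$.

*Proof.* Part (a) is a projection argument. Parts (b) and (c) rest on an inequality which we prove on smooth domains and then transfer to $\Omega$ through level sets.

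*Step 1: part (a).* The function $a=f^*+G\Delta f^*$ is harmonic and equals $f^*$ on $B$. By (2), the members of $\mathcal F$ are the functions $a+G\rho$ with $\rho\in L^2$. Such a function has penalty $\|\rho\|^2$, and it interpolates exactly when

$$\langle\rho_i,\rho\rangle=z_i-a(x_i),\qquad i=1,\dots,n.$$

The $\rho_i$ have distinct poles, so they are linearly independent. These equations therefore have exactly one solution of the form $\sum\gamma_i\rho_i$, and it is the solution of least norm. Thus $f=a+\sum\gamma_iG\rho_i$, which satisfies (1), and every interpolant $\tilde f\in\mathcal F$ has

$$J(\tilde f)=J(f)+\|\Delta(\tilde f-f)\|^2. \tag{4}$$

Now let any interpolant in $\mathcal F$ satisfy (1). A square integrable harmonic function in a punctured ball is a multiple of the fundamental solution plus a function harmonic in the ball, because higher multipoles are not square integrable. So $\rho$ differs from a combination of the $\rho_i$ by a harmonic function tending to zero at $B$. That function vanishes, and the interpolant is $f$.

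Finally, let a member of $\mathcal H$ have properties 1–3. Smooth variations with compact support away from the $x_i$ show that its Laplacian is harmonic off the $x_i$. It therefore satisfies (1), and equals $f$. Conversely, if $f\in\mathcal H$ then $f$ has properties 1–3 in $\mathcal H$.

*Step 2: comparison on a smooth domain.* Let $O$ be a bounded open set with smooth boundary and outward normal $\nu$. Let $u,v\in H^2(O)$ be smooth up to the boundary near $\partial O$, and suppose that $u=v=0$ and $|\nabla u|\le|\nabla v|$ on $\partial O$. We claim that, with norms taken over $O$,

$$\|D^2u\|\le\|\Delta u\|+(2k-1)\|D^2v\|. \tag{5}$$

By mollifying away from the boundary, we may assume that $u,v\in C^\infty(\bar O)$.

For a smooth function $p$ vanishing on $\partial O$, let $M(p)=D^2p-(\Delta p)I$. The rows of this symmetric matrix are divergence free. On $\partial O$ we have $\nu\cdot M(p)\nu=-\kappa p_\nu$, where $\kappa$ is the sum of the principal curvatures. Hence, for any Lipschitz vector field $Z$ that is parallel to $\nu$ on $\partial O$,

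$$\int_OM(p):DZ=-\int_{\partial O}\kappa\,p_\nu\,(Z\cdot\nu). \tag{6}$$

Taking $p=u$ and $Z=\nabla u$ gives $\|D^2u\|^2-\|\Delta u\|^2=-\int_{\partial O}\kappa u_\nu^2$.

We now obtain the same boundary integral from $v$. For vectors $P$ and $Q$, define

$$\Lambda(P,Q)=\begin{cases}Q,&|P|\ge|Q|,\\ |P|^2Q/|Q|^2,&|P|<|Q|.\end{cases}$$

This map is continuous. Where $|P|<|Q|$, its derivatives in $P$ and $Q$ have operator norms $2|P|/|Q|$ and $|P|^2/|Q|^2$. So it is Lipschitz, with constant 2 in $P$ and constant 1 in $Q$. The field $Z=\Lambda(\nabla u,\nabla v)$ therefore satisfies $|DZ|\le2|D^2u|+|D^2v|$ almost everywhere.

On $\partial O$ this field is parallel to $\nu$, and the hypothesis $|\nabla u|\le|\nabla v|$ gives $v_\nu(Z\cdot\nu)=u_\nu^2$. Also

$$|M(v)|^2=|D^2v|^2+(k-2)(\Delta v)^2\le(k-1)^2|D^2v|^2.$$

Applying (6) with $p=v$ gives

$$\|D^2u\|^2-\|\Delta u\|^2=\int_OM(v):DZ\le(k-1)\|D^2v\|\big(2\|D^2u\|+\|D^2v\|\big).$$

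Completing the square,

$$\big(\|D^2u\|-(k-1)\|D^2v\|\big)^2\le\|\Delta u\|^2+k(k-1)\|D^2v\|^2,$$

and (5) follows.

*Step 3: comparison on $\Omega$.* Let $\rho,\sigma\in L^2(\Omega)$ be smooth outside a finite set, with $\sigma>0$ and $|\rho|\le\sigma$. We claim that

$$\|D^2G\rho\|\le\|\rho\|+(2k-1)\|D^2G\sigma\|. \tag{7}$$

Put $v=G\sigma$, which is positive in $\Omega$ and tends to zero at $B$. By Sard's theorem, there are arbitrarily small $\varepsilon>0$ for which $O_\varepsilon=\{v>\varepsilon\}$ has smooth boundary and contains the exceptional points. Its closure lies in $\Omega$.

Let $u_\varepsilon$ solve $-\Delta u_\varepsilon=\rho$ in $O_\varepsilon$ with zero boundary values. The maximum principle gives $|u_\varepsilon|\le v-\varepsilon$, so $|\nabla u_\varepsilon|\le|\nabla v|$ on $\partial O_\varepsilon$. Thus (5) applies to $u_\varepsilon$ and $v-\varepsilon$. The difference $G\rho-u_\varepsilon$ is harmonic in $O_\varepsilon$ and at most $\varepsilon$ in modulus, so its second derivatives tend to zero locally uniformly. Fatou's lemma gives (7).

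*Step 4: part (b).* Suppose that $\|D^2w\|<\infty$. Choose $\chi_i\in C_c^\infty(\Omega)$ equal to 1 near $x_i$. Each $\chi_iG\rho_i$ lies in $\mathcal V$, by interior regularity. The function

$$f-f^*-\sum_i\gamma_i\chi_iG\rho_i$$

lies in $\mathcal D$ and has a smooth, bounded Laplacian. By (7) with $\sigma$ constant, it lies in $\mathcal V$. Hence $f\in\mathcal H$.

For the converse, take $f^*=|x|^2/(2k)$, so that $a=f^*+w$, and take $z_i=a(x_i)$. Then $f=a$, and $f\in\mathcal H$ means that $\|D^2w\|<\infty$.

*Step 5: the Green function near the loops.* Now let $\Omega$ be bounded by loops. Fix any $x_0\in\Omega$ and put $g=G(x_0,\cdot)$. Let $v=\Theta(g)$, where $\Theta$ is smooth, $\Theta(t)=t$ for $t\le1$, and $\Theta$ is constant for $t\ge2$. Then $v\in\mathcal D$ is smooth in $\Omega$ and equals $g$ near $B$. We claim that $v\in\mathcal V$ if and only if $\mu(A)<\infty$.

Write $\partial$ for the Wirtinger derivative. Near the unit circle, $g\circ\varphi$ is positive and harmonic, with boundary values zero. By reflection and Hopf's lemma, $\psi=\partial(g\circ\varphi)$ is holomorphic and non-zero in a neighbourhood of the circle.

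We have $(\partial g)\circ\varphi=\psi h$ and $|D^2g|^2=8|\partial^2g|^2$. By conformal invariance of the Dirichlet integral, $v\in\mathcal V$ exactly when $(\psi h)'$ is square integrable near the circle, for each loop. A holomorphic function whose derivative is square integrable there is itself square integrable there. Multiplication by $\psi$ or $1/\psi$ therefore preserves the property, which proves the claim.

*Step 6: part (c).* When $f^*=0$, the function $f$ is a combination of the $G\rho_i$. For a single non-zero datum it is a non-zero multiple of $G\rho_1$. By Step 5, it is enough to show that $Gg\in\mathcal V$ if and only if $v\in\mathcal V$.

The function $\Delta v$ is smooth with compact support, so $|\Delta v|\le Cg$. If $Gg\in\mathcal V$, then (7) gives $v\in\mathcal V$.

For the converse we use the theorem of Cranston and McConnell (1983). There is an absolute constant $c_0$ such that, for every planar domain $O$ of finite area $|O|$ and every positive harmonic function $p$ on $O$,

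$$\int_OG_O(x,y)p(y)\,dy\le c_0|O|\,p(x).$$

Let $\varepsilon<1$ be a regular value of $g$, and let $O_\varepsilon=\{g>\varepsilon\}$, including $x_0$. Solve $-\Delta u_\varepsilon=g-\varepsilon$ in $O_\varepsilon$ with zero boundary values. Removing a point does not change the Green function, so the quoted theorem on $O_\varepsilon\setminus\{x_0\}$ gives

$$0\le u_\varepsilon\le c_0|\Omega|(g-\varepsilon).$$

Hence (5) applies to $u_\varepsilon$ and $c_0|\Omega|(v-\varepsilon)$. The difference $Gg-u_\varepsilon$ has Laplacian $-\varepsilon$, and its boundary values tend uniformly to zero. So its second derivatives tend to zero locally uniformly, and Fatou's lemma yields

$$\|D^2Gg\|\le\|g\|+3c_0|\Omega|\,\|D^2v\|.\qquad\square$$

**Remarks.**

1. Part (a) is the standard reproducing kernel argument (Wahba, 1990), and we claim no novelty for it. It shows that property 2 need not be imposed in $\mathcal F$. It also covers $k=3$, which WBH exclude in their Remark 2: the singularity $|x|^{-1}$ is in fact locally square integrable in three dimensions.

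2. The case $Z=\nabla p$ of (6) is the classical identity behind the theory for convex domains (Grisvard, 1985, chapter 3). Its usual applications need a sign or a bound for $\kappa$. The new step is the choice $Z=\Lambda(\nabla u,\nabla v)$, which eliminates $\kappa$ and so permits passage to boundaries with no smoothness.

3. In (c), the condition is imposed on each loop separately. If one loop fails it, then no member of $\mathcal H$ has properties 1–3 for a single non-zero datum, wherever that datum is placed.

The same conditions govern smoothing of noisy data.

**Lemma 1 (Soap film smoothing).** Fix $\lambda>0$. Parts (b) and (c) of Theorem 1 remain true when $f$ is replaced by the minimizer $\hat f$ over $\mathcal F$ of $\sum_i\{z_i-\hat f(x_i)\}^2+\lambda J(\hat f)$.

*Proof.* By (2) the objective is continuous, coercive and strictly convex, so $\hat f$ exists and is unique. By (4) it is the soap film interpolant of its own fitted values. This proves sufficiency of the conditions. For necessity, the data used in Step 4 give $\hat f=a$, and a single non-zero datum with $f^*=0$ gives a non-zero multiple of $G\rho_1$. $\square$

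# 4 Theory for Lipschitz loops

Even when $f\notin\mathcal H$, minimization over $\mathcal H$ may lead to $f$ in the limit. Define the *gap* to be

$$\inf\{J(\tilde f):\tilde f\in\mathcal H\text{ interpolates}\}-J(f).$$

In this section $\Omega$ is bounded by loops that are locally Lipschitz graphs. Let $X$ be the space of $b\in H^1_{\rm loc}(A)$ with

$$\|b\|_X^2=\int_A(|\nabla b|^2+b^2)\,m^2<\infty.$$

For measurable $E\subset A$, put

$$\operatorname{cap}(E)=\inf\{\|b\|_X^2:b\ge1\text{ almost everywhere on }E\}.$$

**Theorem 2 (Absence of a gap).** For a planar domain bounded by finitely many disjoint Lipschitz loops, the following are equivalent.

(i) The gap is zero for every smooth $f^*$ and all data.

(ii) The gap is zero for $f^*=0$ and some data set consisting of a single non-zero value.

(iii) For every $\varepsilon>0$ there is a measurable $E\subset A$ such that

$$\operatorname{cap}(E)<\varepsilon\qquad\text{and}\qquad\int_{A\setminus E}\frac{|\varphi''|^2}{|\varphi'|^4}<\infty.$$

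If the loops also have finite total curvature, these are equivalent to

(iv) $\operatorname{cap}(\{|\varphi'|<\varepsilon\})\to0$ as $\varepsilon\to0$.

The proof converts a question about second derivatives into one about first derivatives. For $u\in\mathcal D$, let $Tu=(u\circ\varphi)/\delta$, which measures the slope of $u$ at the boundary in conformal co-ordinates. The following lemma is proved in the appendix.

**Lemma 2 (Boundary slopes).** For Lipschitz loops:

(a) $T$ is bounded from $\mathcal D$ to $X$;

(b) a function $u\in\mathcal D$ lies in $\mathcal V$ if and only if $Tu\in L^2(\mu)$;

(c) there is a bounded linear map $L:X\to\mathcal D$ such that $TLb-b\in L^2(\mu)$ for every $b\in X$.

*Proof of Theorem 2.* We begin with two observations.

First, the gap is zero if and only if $f-f^*$ lies in the closure of $\mathcal V$ in $\mathcal D$. Necessity is immediate from (4). Conversely, suppose that $u_j\in\mathcal V$ converge to $f-f^*$. By (2), the errors of $f^*+u_j$ at the $x_i$ tend to zero. They can be removed by adding vanishingly small multiples of fixed bump functions, and (4) then shows that the gap is zero.

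Second, $(G\rho_1)\circ\varphi$ is positive and superharmonic on each annulus, so it is at least a positive multiple of $\log(1/|\zeta|)$. Hence $TG\rho_1\ge c>0$ on $A$. By Lemma 2(a), it follows that $1\in X$.

Write $Y=X\cap L^2(\mu)$. Clearly (i) implies (ii).

*(ii) implies (iii).* By the observations and Lemma 2(a,b), there are $b\in X$ with $b\ge1$, and $b_j\in Y$ with $b_j\to b$ in $X$. Let $E_j=\{|b_j-b|\ge1/2\}$. Testing with $2|b_j-b|$ gives

$$\operatorname{cap}(E_j)\le4\|b_j-b\|_X^2\to0.$$

Off $E_j$ we have $b_j\ge1/2$, so $\mu(A\setminus E_j)\le4\int b_j^2\,d\mu<\infty$.

*(iii) implies (i).* By truncation, there are $e_j\in X$ with $0\le e_j\le1$ and $\|e_j\|_X\to0$, such that $e_j=1$ outside a set of finite $\mu$-measure. Passing to a subsequence, $e_j\to0$ almost everywhere. For bounded $b\in X$ we have $b(1-e_j)\in Y$. Moreover $\|be_j\|_X\to0$, by the product rule and dominated convergence. Bounded functions are dense in $X$, so $Y$ is dense in $X$.

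Given $u\in\mathcal D$, choose $b_j\in Y$ tending to $Tu$, and put $d_j=b_j-Tu$ and $u_j=u+Ld_j$. Then $u_j\to u$ in $\mathcal D$, and

$$Tu_j=b_j+(TLd_j-d_j)\in L^2(\mu).$$

By Lemma 2(b), $u_j\in\mathcal V$. Thus $\mathcal V$ is dense in $\mathcal D$, which gives (i).

*(iii) implies (iv).* With $e_j$ as above, let $b=1-e_j\in Y$. For $N>0$ put $\eta_N=\min\{1,(2m/N-1)_+\}$. Then $e_j+b\eta_N=1$ on $\{m>N\}$, and

$$m\,|b\eta_N|+m\,|\nabla(b\eta_N)|\le\big(mb+m|\nabla b|+2b|\nabla m|\big)\mathbf 1_{\{m>N/2\}}.$$

The bracket is square integrable because $b\in Y$. So $\|b\eta_N\|_X\to0$ as $N\to\infty$, and

$$\limsup_{N\to\infty}\operatorname{cap}(\{m>N\})\le\|e_j\|_X^2.$$

Letting $j\to\infty$ gives (iv).

*(iv) implies (iii), for finite total curvature.* For such loops, the integrals of $|\operatorname{Re}(\zeta\varphi''/\varphi')|$ over the circles $|\zeta|=r$ remain bounded as $r\to1$. This is the classical property of domains of bounded boundary rotation (Paatero, 1931). Equivalently, the integrals of $|\partial_r\log m|$ remain bounded. Since $\log m$ is harmonic, Green's formula on $r_0<|\zeta|<r$ gives

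$$\int|\nabla m|^2\,\mathbf 1_{\{m\le N\}}=\frac12\int\nabla\min(m^2,N^2)\cdot\nabla\log m\le CN^2,$$

uniformly in $r$. Hence $\mu(\{m\le N\})<\infty$, and we can take $E=\{m>N\}$ with $N$ large. $\square$

**Remarks.**

1. Condition (iii), and its connection with the density of $Y$ in $X$, are modelled on smooth measures in the theory of Dirichlet forms (see Stollmann, 1992). Lemma 2 is what makes that idea applicable to a fourth order problem.

2. A minimizing sequence in $\mathcal H$ always converges in the penalty norm, and hence uniformly. Its limit $f_0$ is the minimizer of $J$ over the closure of the affine space of interpolants in $\mathcal H$. Compactly supported variations show that $\Delta f_0$ is harmonic off the $x_i$. If the gap is positive then $f_0\ne f$, so by Theorem 1(a) it is the boundary condition in (1) that fails.

# 5 Some examples

## 5.1 Loops with a Hölder continuous tangent

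For $C^{1,\alpha}$ loops, Kellogg's theorem shows that $\varphi'$ extends continuously, and without zeros, to the unit circle. Then $w\circ\varphi$ has bounded Laplacian, so $Tw$ is bounded above. It is bounded away from zero by superharmonicity. By Lemma 2(b), the conditions in parts (b) and (c) of Theorem 1 coincide.

Both say that $\arg\varphi'$ has finite Dirichlet integral on $A$. By Douglas's formula, this is equivalent to

$$\int_B\int_B\frac{|\nu(x)-\nu(y)|^2}{|x-y|^2}\,ds(x)\,ds(y)<\infty.$$

This is the Weil–Petersson condition (see Shen, 2018). It is automatic when $\alpha>1/2$.

## 5.2 Polygons

At a vertex with angle $\alpha\pi$, measured inside $\Omega$, the weight $m$ is comparable to $|\zeta-\zeta_0|^{1-\alpha}$. If $\alpha>1$, every set $\{m>N\}$ contains a neighbourhood of $\zeta_0$ in $A$.

Let $b\ge1$ on such a neighbourhood, and consider the rays of a fixed small sector at $\zeta_0$. On each ray, $b$ either stays above $1/2$ or falls by at least $1/2$. Since $r^{2\alpha-3}$ is integrable at zero, the Cauchy–Schwarz inequality gives a fixed positive contribution to $\|b\|_X^2$ in the second case, and the term $b^2m^2$ does so in the first.

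So (iv) fails. With $f^*=0$, the gap is positive for every single non-zero datum. This recovers the corner phenomenon studied by Nazarov and Sweers (2007). Every polygonal island has such a vertex.

## 5.3 A loop that oscillates near one point

Put $p=(1+\zeta)/(1-\zeta)$, fix $q\ge0$, and define $\varphi$ by

$$\frac1{\varphi'}=1+\varepsilon\,(2+p)^{-1/2}\{\log(2+p)\}^{-q}e^{-p}.$$

For small $\varepsilon>0$, the derivative $\varphi'$ is continuous on the closed disc and $|\varphi'-1|<1/2$. So $\varphi$ maps the disc onto the inside of a $C^1$ loop, and $m$ and $Tw$ are bounded above and away from zero. The measure $\mu$ is finite away from $\zeta=1$. In the half plane $\operatorname{Re}p>0$, its density for large $|p|$ is comparable to

$$e^{-2\operatorname{Re}p}\,|p|^{-1}(\log|p|)^{-2q}.$$

If $q\le1/2$ then $\mu(A)=\infty$. However, small neighbourhoods of $\zeta=1$ have small capacity, because $m$ is bounded, so (iii) holds. The gap is always zero, yet for $f^*=0$ and a single non-zero datum the infimum over $\mathcal H$ is not attained.

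If $1/2<q<1$ then $\mu(A)<\infty$ and $w\in\mathcal V$. By Theorem 1(b), every soap film lies in $\mathcal H$. On the other hand, $b=(\log|2+p|)^{q-1/2}$ belongs to $X$ but not to $L^2(\mu)$. By Lemma 2, $Lb\in\mathcal D\setminus\mathcal V$. Poisson's equation therefore fails to be $H^2$ regular on this domain, and none of the sufficient conditions cited in section 1 can apply to it.

## 5.4 A loop that oscillates everywhere

The following version of Filonov's (1997) lacunary construction shows that the gap can be large. Let $\varphi(0)=0$ and

$$\frac1{\varphi'}=1+\varepsilon\sum_{j\ge1}N^{-j/2}\zeta^{N^j},$$

where $N$ is a large integer and $\varepsilon>0$ is small. The loop is a small $C^{1,1/2}$ perturbation of the unit circle.

On the annulus $N^{-j}<\delta<2N^{-j}$, the $j$th term of $h'$ dominates the rest, so $|h'|^2\ge c/\delta$. If $u\in\mathcal V$, the means of $(Tu)^2$ over these annuli are therefore summable, and $Tu\in H^1(A)$ has zero trace on the unit circle. Hardy's inequality then gives $|\nabla u|/\operatorname{dist}(\cdot,B)\in L^2$. Hence $\mathcal V=H^2_0(\Omega)$, and the minimizer over $\mathcal H$ for $f^*=0$ is a clamped plate.

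Take $f^*=0$ and the value 1 at the origin. On the unit disc, the soap film has penalty $8\pi$ and the clamped plate has penalty $16\pi$. Both quantities are monotone under inclusion of domains. So as $\varepsilon\to0$, the penalty $J(f)$ tends to $8\pi$, while the minimum over $\mathcal H$ tends to $16\pi$.

# 6 Discussion

The solution of (1) is always optimal among functions of finite penalty, so the use of the soap film basis on rough regions is justified in that class. Among functions of finite bending energy there are three possibilities. The soap film may be the minimizer, it may be only the limit of minimizing sequences, or those sequences may converge to a different function. All three occur for $C^1$ loops.

Theorem 1 identifies the domains on which the first possibility always occurs, with no smoothness assumed of the loops. Theorem 2 identifies the planar Lipschitz domains on which the third never occurs. In both cases a single test problem decides the matter for all data.

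We have not characterized the absence of a gap for non-Lipschitz loops, or in three dimensions. The argument depends on Lemma 2(a), whose proof uses a Lipschitz graph and a conformal map.

## Appendix. Proof of Lemma 2

**Boundedness of $T$.** Near any boundary point, $\Omega$ agrees, after a rotation, with the region above the graph of a Lipschitz function on $\mathbb R$. Let $\Psi$ map the upper half plane conformally onto that region, fixing infinity. Then $\Psi$ extends to a homeomorphism of the closures, and $|\arg\Psi'|$ is at most the arctangent of the Lipschitz constant (Kenig, 1980). Choose $0<\gamma<\beta<1$ with $\sup|\arg\Psi'|<\gamma\pi/2$.

Write $p=s+it$ and $p'=s'+it'$ for points of the half plane, and let

$$K(p,p')=\frac1{|p-p'|\,|p-\overline{p'}|}.$$

We first show that, for both $H=\Psi'$ and $H=1/\Psi'$,

$$\int K(p,p')\,|H(p')|\,t'^{-\beta}\,ds'dt'\le C\,|H(p)|\,t^{-\beta}. \tag{8}$$

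The functions $\operatorname{Re}H$ and $\operatorname{Re}H^{1/\gamma}$ are positive and harmonic, and are comparable to $|H|$ and $|H|^{1/\gamma}$ respectively. Harnack's inequality for the first bounds the contribution of $|p-p'|<t/2$ to (8). Harnack's inequality for the second gives

$$|H(s+it_1)|\le C(t_1/t)^\gamma|H(p)|,\qquad t_1\ge t.$$

Where $|p-p'|\ge t/2$ we have $K\le5|p-\overline{p'}|^{-2}$. A positive harmonic function dominates the Poisson integral of its values on a horizontal line, so

$$\int_{\mathbb R}\frac{\operatorname{Re}H(s'+it')}{(s-s')^2+(t+t')^2}\,ds'\le\frac{\pi\operatorname{Re}H(s+i(t+2t'))}{t+t'}\le C\,t^{-\gamma}(t+t')^{\gamma-1}|H(p)|.$$

Multiply by $t'^{-\beta}$ and integrate over $t'>0$. The integral converges because $\gamma<\beta<1$, and (8) follows.

By (8) and Schur's test with the function $t^{-\beta}$, the kernel $K(p,p')|\Psi'(p')|/|\Psi'(p)|$ defines a bounded operator on $L^2$. Equivalently, $K$ is bounded on $L^2$ with weight $|\Psi'|^{-2}$. Estimates of this type go back to Békollé and Bonami (1978).

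The Green function of the half plane, divided by $t$, is

$$\Gamma(p,p')=\frac{t'}{\pi|p-\overline{p'}|^2}\cdot\frac{-\log(1-\xi)}{\xi},\qquad \xi=\frac{4tt'}{|p-\overline{p'}|^2}.$$

We have

$$\Gamma\le C/|p-p'|,\qquad|\nabla_p\Gamma|\le CK.$$

When $|p-p'|\ge t/2$, these follow from $\xi\le24/25$ and $|\nabla_p\xi|\le C/|p-\overline{p'}|$. When $|p-p'|<t/2$, they follow because the Green function is at most $Ct/|p-p'|$ and its gradient is at most $C/|p-p'|$. In particular, $\Gamma+|\nabla_p\Gamma|\le CK$ on bounded sets.

Now let $u\in\mathcal D$, and let $\chi$ be a smooth cut-off supported near the chosen boundary point. By (2), $\|\Delta(\chi u)\|\le C\|\Delta u\|$. The function $U=(\chi u)\circ\Psi$ has bounded support. By conformal invariance of the Green function, $U/t$ is the integral of $-\Delta U$ against $\Gamma$. Therefore

$$\int\big(|\nabla(U/t)|^2+(U/t)^2\big)|\Psi'|^{-2}\le C\int(\Delta U)^2|\Psi'|^{-2}=C\|\Delta(\chi u)\|^2.$$

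By reflection, $\Psi^{-1}\circ\varphi$ extends conformally across the relevant arc of the unit circle. In these co-ordinates $t/\delta$ is smooth and positive, and $|\Psi'|$ is comparable to $|\varphi'|$. Hence $\|T(\chi u)\|_X\le C\|\Delta u\|$. A finite partition of unity, with (2) for the interior piece, proves (a).

**The criterion for finite bending energy.** Let $u\in\mathcal D$, $U=u\circ\varphi$ and $b=Tu$, so that $U=\delta b$. A change of variables gives $m\Delta U\in L^2(A)$. Since $b\in X$ and

$$\Delta U=\delta\Delta b+2\nabla\delta\cdot\nabla b+b\Delta\delta,$$

we have $m\delta\Delta b\in L^2(A)$.

Cover a neighbourhood of the unit circle in $A$ by discs $Q$ whose radius is one tenth of the value of $\delta$ at the centre, and whose doubles have bounded overlap. By (3), $m$ varies by a bounded factor on each $2Q$. The interior estimate

$$\int_Q\delta^2|D^2b|^2\le C\int_{2Q}\big(\delta^2(\Delta b)^2+|\nabla b|^2\big)$$

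can therefore be weighted by $m^2$ and summed. With interior regularity on the rest of $A$, this gives $m\delta D^2b\in L^2(A)$, and so $mD^2U\in L^2(A)$.

We have $(\partial u)\circ\varphi=h\,\partial U$. By conformal invariance, $u\in\mathcal V$ if and only if $\nabla(h\,\partial U)\in L^2(A)$. The term $h\nabla\partial U$ has just been shown to be square integrable, so the condition reduces to $\nabla U\in L^2(\mu)$. Finally, $\nabla U=b\nabla\delta+\delta\nabla b$, where $|\nabla\delta|=1$ and $\delta\nabla b\in L^2(\mu)$ by (3). This proves (b).

**The map $L$.** Divide $A$ into polar boxes $Q$ with sides comparable to $\delta$. Take a smooth partition of unity $\theta_Q$, subordinate to slight enlargements of the boxes, with $|D^j\theta_Q|\le C\delta^{-j}$ for $j\le2$. For $b\in X$ let $\tilde b=\sum b_Q\theta_Q$, where $b_Q$ is the mean of $b$ over $Q$. Poincaré's inequality on neighbouring boxes, on which $m$ varies by a bounded factor, gives

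$$\int_A\Big(\frac{(\tilde b-b)^2}{\delta^2}+|\nabla\tilde b|^2+\delta^2|D^2\tilde b|^2\Big)m^2\le C\|b\|_X^2. \tag{9}$$

Let $\chi_0$ be a smooth radial function equal to 1 near the unit circle and 0 near $|\zeta|=r_0$. Put $U=\chi_0\delta\tilde b$, and let $Lb=U\circ\varphi^{-1}$, extended by zero to the rest of $\Omega$. By (9),

$$\|\Delta Lb\|=\|m\Delta U\|_{L^2(A)}\le C\|b\|_X.$$

Hardy's inequality along radii, together with $m\ge c\delta$, gives

$$\int_A(\chi_0\tilde b)^2\le C\int_A\delta^2|\nabla(\chi_0\tilde b)|^2<\infty.$$

So $U\in H^1(A)$ and $U/\delta\in L^2(A)$, whence $U\in H^1_0(A)$. Conformal invariance of the Dirichlet integral gives $Lb\in H^1_0(\Omega)$, and then $Lb\in\mathcal D$ by (2).

Lastly,

$$TLb-b=\chi_0(\tilde b-b)-(1-\chi_0)b,$$

which lies in $L^2(\mu)$ by (3) and (9). This proves (c). $\square$
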